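# On the $K$-user Fading Interference Channel with Oblivious Receivers: Mixed Inputs Are gDoF Optimal, and the Worst-Case Loss Is of Order $\sqrt K$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-user Gaussian interference channel, lack of knowledge of the interfering codebook is known to cost no generalized degrees of freedom (gDoF). This paper asks how far that conclusion extends. It considers real-valued single-antenna channels with $K$ users, arbitrary link strengths, and fast fading known only to the receivers. The fading is independent over links and time, with bounded density and finite second moment. When every receiver knows only its own codebook, the capacity region is determined to within $O(\log\log\mathsf{SNR})$ bits for every fixed $K$. Mixed inputs with at most $K-1$ PAM layers and one continuous layer are gDoF optimal. Compared with full codebook knowledge, no gDoF are lost if each receiver has at most one interferer above the noise level. With three users, however, one codebook missing at one receiver can strictly reduce the gDoF region. The largest possible loss is then determined up to constant factors. With bounded link exponents, a symmetric gDoF $d$ can fall to order $d^2$, but no lower. Over all link exponents, the largest ratio of the sum-gDoF with and without codebook knowledge lies between $\lfloor\sqrt K\rfloor/3$ and $128\sqrt K$.

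## I. Introduction

Most coding schemes for interference networks ask a receiver to decode part of its interference, which requires the interferers' codebooks. When neighboring links belong to different systems, these codebooks may be unavailable. A receiver that lacks them is called *oblivious*.

A model for oblivious nodes was introduced in [2]: without its codebook, a codeword looks like a sequence of independent symbols. When all receivers are oblivious, capacity is achieved by treating interference as noise with time sharing [3]. The resulting formula leaves open which input distributions to use.

Dytso, Tuninetti and Devroye [1] studied the symmetric two-user Gaussian channel with constant gains and one oblivious receiver. With a *mixed input*, the sum of a pulse amplitude modulation (PAM) and a continuous random variable, they came within 3.34 bits of the capacity with full codebook knowledge. Later work reinforced the message that codebook knowledge matters little. It extends to two oblivious receivers and asymmetric gains [4], with a constant gap for all real-valued two-user channels [5]. For $K$ users and almost every constant channel matrix, known exactly to all nodes, i.i.d. inputs achieve the optimal degrees of freedom [6].

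We show that this message fails beyond two users when the transmitters know the strength of each link but not its instantaneous gain. The fading may be as mild as a factor uniform on $[0.99,1.01]$. Under such channel uncertainty and with full codebook knowledge, the symmetric $K$-user gDoF was found in [8], and partially connected networks were studied in [9]. We are not aware of an earlier evaluation of the oblivious region in this setting, or of an earlier gDoF separation between the two regions.

Several of our tools have precedents. The collision estimate in Appendix A follows the aligned image sets method [7]. The formula it yields is an entropy counterpart of the dimension profiles of random projections [10]. Inputs built from selected binary digits come from the deterministic model [11], as in [5]. Our examples use coded time sharing [12], and are related to the inseparability of parallel interference channels [13]. The study of extremal gDoF ratios follows [14]. A $\sqrt K$ law for a different comparison, optimal versus binary power control, appears in [15].

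The channel model is given in Section II and the main tool in Section III. The results, all for the fading model, are as follows.

1. In Section IV, Theorem 3 gives the capacity region with $K$ oblivious receivers to within $O(\log\log\mathsf{SNR})$ bits, and shows that mixed inputs suffice. Corollary 4 shows that no gDoF are lost when each receiver has at most one interferer above the noise level.
2. In Section V, Theorem 6 adds one user to the configuration of [1], and withholds the same single codebook. With two users held at gDoF $1/2$, the remaining user drops from exactly $5/6$ to exactly $3/4$.
3. In Section VI, Theorem 7 constructs networks whose sum-gDoF is at least $\lfloor\sqrt K\rfloor$ with codebook knowledge and at most $3$ without it. Theorems 9 and 10 show that, up to constant factors, no network is worse.

## II. Channel Model

### A. Notation

- Logarithms are in base 2, $x^+:=\max(x,0)$, and $[m:n]$ denotes the integers from $m$ to $n$.
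- For $x\in[0,1)$ and $\ell\in\mathbb Z$, $x[\ell]:=\lfloor 2^{\ell^+}x\rfloor$ represents the first $\ell^+$ binary digits of $x$. For vectors this is applied componentwise.
- For $s\in\mathbb Z_+^n$, $|s|:=\sum_t s_t$. A scalar used in place of a vector denotes the constant vector.
- Constants in $O(\cdot)$ depend only on $K$ and on the constant $B$ below.

### B. The Fading Interference Channel

At time $t$, receiver $k\in[1:K]$ observes
$$Y_{kt}=\sum_{j=1}^K 2^{a_{kj}}G_{kjt}X_{jt}+Z_{kt}.\tag{1}$$
The $a_{kj}$ are non-negative integers, the noise is i.i.d. $\mathcal N(0,1)$, and $\frac1n\sum_t\mathbb E X_{jt}^2\le1$.

The gains $G_{kjt}$ are independent of each other and of the noise, and are identically distributed in $t$. For some $B\ge1$, each has second moment at most $B$ and a density bounded by $B$. A cross link with $a_{kj}=0$ need not have a density, so it may be absent. The receivers know the collection $G$ of all gains, and the transmitters know only its law. We set
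$$A_k:=\max_j a_{kj},\qquad A:=\max_kA_k,\qquad L:=\log(2+A).$$
We write $X_j$ and $Y_k$ for vectors of length $n$, and $\lesssim$ for an inequality that holds up to an additive $O(nL)$.

### C. Codebook Knowledge

We follow [1]–[3]. All nodes know a time-sharing sequence $Q^n$. Encoder $j$ maps its message, $Q^n$, and a random codebook index $F_j$ to $X_j$. The indices are independent of the messages, and are mutually independent given $Q^n$. Decoder $k$ knows $F_k$ and possibly other indices. If $F_j$ is withheld from some decoder, then encoder $j$ must satisfy
$$P_{X_j|Q^n}=\prod_{t=1}^nP_{X_{jt}|Q_t}.\tag{2}$$
The capacity region is denoted by $\mathcal C$ when all decoders know all indices, and by $\mathcal C^{\rm OR}$ when each knows only its own.

Let $\Omega$ consist of $Q^n$ and the indices known to decoder $k$. The inputs are independent given $\Omega$, and Fano's inequality gives
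$$nR_k\le I(X_k;Y_k|G,\Omega)+o(n).\tag{3}$$
This remains true if $F_k$ is removed from $\Omega$, because $F_k\to X_k\to Y_k$ is then a Markov chain given $(G,\Omega)$.

For the gDoF, fix exponents $\alpha_{kj}\ge0$ and put $a_{kj}=\lfloor\alpha_{kj}T\rfloor$, where $T=\frac12\log\mathsf{SNR}$. Then $L=O(\log\log\mathsf{SNR})$ as $T\to\infty$. The regions $\mathcal D(\alpha)$ and $\mathcal D^{\rm OR}(\alpha)$ consist of the limit points of $R/T$, for $R$ in $\mathcal C$ and $\mathcal C^{\rm OR}$ respectively. Their largest coordinate sums are $d_\Sigma$ and $d_\Sigma^{\rm OR}$. The largest gDoF that all users can have simultaneously are $d_{\rm sym}$ and $d_{\rm sym}^{\rm OR}$. We put $\bar\alpha:=\max_{k,j}\alpha_{kj}$.

## III. Entropy of the Received Signals: Main Tool

For $J\subseteq[1:K]$, let $V_t=\sum_{j\in J}2^{a_{kj}}G_{kjt}X_{jt}$ and define
$$\mathsf H_k(J):=h(V+Z_k|G)-h(Z_k).$$
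For independent inputs,
$$I(X_k;Y_k|G)=\mathsf H_k([1:K])-\mathsf H_k([1:K]\setminus\{k\}).\tag{4}$$
If $U$ is a discrete function of the inputs, then conditioning on $U$ lowers $\mathsf H_k(J)$ by $I(U;V+Z_k|G)$. Hence
$$0\le \mathsf H_k(J)-\mathsf H_k(J|U)\le H(U).\tag{5}$$

Take $U$ to be the integer parts of all input symbols. The power constraint gives $H(U)=O(n)$, and $\mathsf H_k(J|U)$ is unchanged when the inputs are replaced by their fractional parts. By (5), this replacement changes each $\mathsf H_k(J)$ by $O(n)$, and the same holds on average over $\Omega$. It also preserves independence and (2). *In all outer bounds we may therefore take the input symbols in $[0,1)$.*

The next result says that a receiver effectively has a threshold $s_t$ at each time. It resolves every input above the threshold, and the levels below the threshold are filled.

**Proposition 1.** Let $X_j\in[0,1)^n$ for $j\in J$, and fix $k$.

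(a) For any joint law of the inputs and any $s\in\mathbb Z_+^n$,
$$\mathsf H_k(J)\le |s|+\sum_{j\in J}H(X_j[a_{kj}-s])+O(n).$$

(b) If the inputs are independent, there is a function $S\in[0:A_k]^n$ of $(X_j)_{j\in J}$ such that, for every discrete $U$ that determines $S$,
$$\mathbb E|S|+\sum_{j\in J}H(X_j[a_{kj}-S]\mid U)\lesssim\mathsf H_k(J).$$

(c) If the inputs are independent and every $X_j[\ell]$ is uniform on its support, then the best bound in (a) is tight to within $O(nL)$.

*Proof of Proposition 1.* See Appendix A. ∎

Given functions $H_1,\dots,H_K:\mathbb Z^n\to\mathbb R_+$, define
$$\Phi_k:=\min_{s\in\mathbb Z_+^n}\Big\{|s|+\sum_{j}H_j(a_{kj}-s)\Big\},\qquad
\Psi_k:=\min_{s\in\mathbb Z_+^n}\Big\{|s|+\sum_{j\ne k}H_j(a_{kj}-s)\Big\}.$$

**Proposition 2.** For independent inputs in $[0,1)^n$ there is a discrete function $U$ of the inputs such that, for all $k$,
$$I(X_k;Y_k|G)\lesssim\mathbb E[\Phi_k-\Psi_k].$$
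Here, on the event $U=u$, the quantities $\Phi_k$ and $\Psi_k$ are computed from $H_j(\ell):=H(X_j[\ell]\mid U=u)$.

*Proof of Proposition 2.* Let $S_k$ be given by Proposition 1(b) for receiver $k$ and $J=[1:K]\setminus\{k\}$. Put $U=(S_1,\dots,S_K)$, so that $H(U)\le KnL$. By (5), and by part (a) applied to each conditional law, $\mathsf H_k([1:K])\lesssim\mathbb E\Phi_k$. Since $S_k$ is a candidate in the minimum defining $\Psi_k$, part (b) gives $\mathbb E\Psi_k\lesssim\mathsf H_k([1:K]\setminus\{k\})$. Now apply (4). ∎

## IV. Capacity Results for Oblivious Receivers

### A. Capacity to within a Doubly Logarithmic Gap

A *profile* is a non-decreasing, 1-Lipschitz function on $\mathbb R$ that vanishes on $(-\infty,0]$. Its value at $\ell$ represents the entropy of the first $\ell$ digits of an input symbol. For profiles $f=(f_1,\dots,f_K)$, let
$$\varphi_k(f):=\min_{s\ge0}\Big\{s+\sum_jf_j(a_{kj}-s)\Big\},\qquad
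\psi_k(f):=\min_{s\ge0}\Big\{s+\sum_{j\ne k}f_j(a_{kj}-s)\Big\},$$
and $\rho_k(f):=\varphi_k(f)-\psi_k(f)\ge0$. Define
$$\mathcal P(a):=\text{closed convex hull of }\bigcup_f\{R:\ 0\le R_k\le\rho_k(f)\text{ for all }k\}.$$
This definition makes sense for any non-negative real matrix $a$.

**Theorem 3.** For the channel (1), $\mathcal C^{\rm OR}$ and $\mathcal P(a)$ are within $O(L)$ bits per user of each other. The inner bound is achieved by time sharing and treating interference as noise. Each input is the sum of at most $K-1$ independent PAMs and one independent continuous uniform variable. Moreover,
$$\mathcal D^{\rm OR}(\alpha)=\mathcal P(\alpha),$$
and this region is a polytope, which can be computed exactly when $\alpha$ is rational.

*Proof of Theorem 3.*

*Outer bound.* By (2) and (3),
$$nR_k\le\sum_tI(X_{kt};Y_{kt}|G,Q^n)+o(n).$$
Apply Proposition 2 with block length one to each $t$ and each value of $Q^n$. Each resulting $H_j$ vanishes on the non-positive integers and has increments in $[0,1]$, so its linear interpolation $f_j$ is a profile. Because $a$ is an integer matrix, the minima defining $\varphi_k$ and $\psi_k$ are attained at integers. Thus $\Phi_k-\Psi_k=\rho_k(f)$. Averaging gives a point $r\in\mathcal P(a)$ with $R_k\le r_k+O(L)$ for all $k$.

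*Reduction to $K$ layers.* Given $f$, let $s_k$ attain $\psi_k(f)$. For $k\ne j$, put $\ell_{kj}=(a_{kj}-s_k)^+$ and $v_{kj}=f_j(\ell_{kj})$. Define
$$\tilde f_j(\ell):=\min\Big\{\ell^+,\ \min_{k\ne j}\big[v_{kj}+(\ell-\ell_{kj})^+\big]\Big\}.\tag{6}$$
This is a profile. It satisfies $\tilde f_j\ge f_j$, with equality at $a_{kj}-s_k$ for each $k\ne j$. Hence $\varphi_k(\tilde f)\ge\varphi_k(f)$ and $\psi_k(\tilde f)\le\psi_k(f)$. Profiles of the form (6) therefore exhaust $\mathcal P(a)$.

*Inner bound.* Round the parameters in (6) to integers, which changes each $\rho_k$ by $O(1)$. Then $\tilde f_j$ has slope $0$ or $1$ on each interval $(i-1,i)$. For $i\geq1$, let the $i$-th binary digit of $X_j$ be an independent fair bit if that slope is $1$, and zero otherwise.

On $(0,\infty)$, $\tilde f_j$ can be flat only at the $K-1$ heights $v_{kj}$, and it eventually has slope one. The random digits thus form at most $K-1$ finite runs and one infinite run. Each finite run is a shifted PAM, and the infinite run is a continuous uniform variable.

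Every $X_j[\ell]$ is uniform on its support, with entropy $\tilde f_j(\ell)$. By (4) and Proposition 1(a),(c),
$$I(X_k;Y_k|G)\ge\rho_k(\tilde f)-O(L).$$
Random codebooks that are i.i.d. given the time-sharing sequence satisfy (2). With single-user decoding, they achieve every convex combination of these mutual informations [17].

*The gDoF region.* We have $\mathcal P(T\alpha)=T\mathcal P(\alpha)$, and rounding $T\alpha$ changes each $\rho_k$ by $O(1)$. Hence $\mathcal D^{\rm OR}(\alpha)=\mathcal P(\alpha)$.

Finally, every choice of parameters $(\ell_{kj},v_{kj})$ in $[0,\bar\alpha]^{2K(K-1)}$ defines profiles through (6). The union of the corresponding rate boxes is compact, and it is defined by a first-order formula in linear inequalities. By Fourier–Motzkin elimination it is a finite union of polytopes, which can be found explicitly for rational $\alpha$. ∎

### B. One Interferer per Receiver

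**Corollary 4.** Suppose that, for each $k$, at most one $j\ne k$ has $\alpha_{kj}>0$. Then $\mathcal D^{\rm OR}(\alpha)=\mathcal D(\alpha)$. In particular, this holds for $K=2$.

*Proof of Corollary 4.* Apply (3) with full codebook knowledge, followed by Proposition 2, and fix $(\Omega,U)$. Let $f_j$ be the profile that interpolates $H_j(\ell,\dots,\ell)/n$. Restricting to constant vectors $s$ gives $\Phi_k\le n\varphi_k(f)$.

If $j$ is the only interferer at receiver $k$, then $H_j(a_{kj})\le|s|+H_j(a_{kj}-s)$ for all $s$. Hence $\Psi_k=H_j(a_{kj})=n\psi_k(f)$. If there is no interferer, both $\Psi_k$ and $\psi_k(f)$ vanish. In either case $\Phi_k-\Psi_k\le n\rho_k(f)$. Averaging gives $\mathcal D(\alpha)\subseteq\mathcal P(\alpha)=\mathcal D^{\rm OR}(\alpha)$, and the reverse inclusion is trivial. ∎

### C. Strong Interference

**Corollary 5.** If $\alpha_{kj}\ge\alpha_{jj}$ for all $k,j$, then $d_\Sigma^{\rm OR}\le\bar\alpha$, whatever the number of users.

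*Proof of Corollary 5.* Fix $f$ in the definition of $\mathcal P(\alpha)$. Let $s_j$ attain $\psi_j$, and choose $k$ with the smallest $s_k$. For $j\ne k$,
$$\rho_j\overset{\rm a)}\le f_j(\alpha_{jj}-s_j)\overset{\rm b)}\le f_j(\alpha_{kj}-s_k),$$
where a) uses $s_j$ as a candidate in $\varphi_j$, and b) uses monotonicity. Therefore $\sum_{j\ne k}\rho_j\le\psi_k$, and $\sum_j\rho_j\le\varphi_k\le\bar\alpha$. ∎

## V. One Codebook Missing at One Receiver

As in [1], let receiver 2 lack only the codebook of user 1, and let the other receivers know every codebook. We add a third user, who interferes above the noise level only at receiver 1:
$$\alpha=\begin{pmatrix}1&5/3&1\\4/3&1&0\\0&0&1\end{pmatrix}.\tag{7}$$
Rows correspond to receivers. Only receiver 1 violates the hypothesis of Corollary 4.

**Theorem 6.** Consider the channel (1) with exponents (7).

(a) With full codebook knowledge, the largest $d_2$ compatible with $d_1=d_3=1/2$ is $5/6$.

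(b) If $F_1$ is withheld from decoder 2, then $2d_1+2d_2+d_3\le3$, and the largest $d_2$ compatible with $d_1=d_3=1/2$ is $3/4$.

*Proof of Theorem 6.* By absorbing bounded factors into $G$, we may assume that $T$ is a multiple of 3.

*Inner bound for (a).* Use unit-power Gaussian codebooks over frames of two slots. All rates below are in bits per frame, up to $O(1)$. The fading costs only $O(1)$, because a bounded density bounds $\mathbb E\log|G_{kjt}|$ from below.

- User 1 sends one codeword of rate $T$ across both slots.
- User 2 sends a codeword of rate $2T/3$ in the first slot, and another of rate $T$ in the second.
- User 3 sends at rate $T$ in the second slot only.

Receiver 1 uses only the first slot. There it sees a multiple access channel with individual bounds $T$ and $5T/3$ and sum bound $5T/3$, so it decodes both codewords. Receiver 2 decodes the three codewords of users 1 and 2. Every subset containing user 1 has bound $8T/3$, which equals the total rate, and the other subsets have bound $T$ per codeword. Receiver 3 sees only noise-level interference. This achieves $(1/2,5/6,1/2)$.

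*Inner bound for (b).* In Theorem 3, take $f_j(\ell)=\min(\ell^+,d_j)$ with $d=(2/3,2/3,1/3)$. The functions minimized at receiver $k$ are concave between consecutive points of $\{0,\alpha_{k1},\alpha_{k2},\alpha_{k3}\}$, so it suffices to check those points. The pairs $(\varphi_k,\psi_k)$ are $(5/3,1)$, $(4/3,2/3)$ and $(1/3,0)$, so $d$ is achievable. Silencing user 1 achieves $(0,1,1)$. Time sharing with weights $3/4$ and $1/4$ gives $(1/2,3/4,1/2)$.

*Outer bounds.* Take $\Omega=(Q^n,F_1,F_2,F_3)$ in (a), and $\Omega=(Q^n,F_2,F_3)$ in (b). Give $X_3$ to receiver 2, and $(X_1,X_2)$ to receiver 3. By (3), $nR_k-o(n)$ is at most the average over $\Omega$ of $I_k$, where
$$I_1=\mathsf H_1(\{1,2,3\})-\mathsf H_1(\{2,3\}),\quad I_2=\mathsf H_2(\{1,2\})-\mathsf H_2(\{1\}),\quad I_3=\mathsf H_3(\{3\}).$$

Fix $\Omega$, and let $S$ be given by Proposition 1(b) for $\mathsf H_1(\{2,3\})$. It is independent of $X_1$, and $H(S)\le nL$. Put
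$$r_2=H(X_2[\tfrac{5T}3-S]\mid S),\qquad r_3=H(X_3[T-S]\mid S),$$
$$h_t=H(X_{1t}[T]),\qquad v_t=\min\{h_t,(T-S_t)^+\}\in[0,T].$$
Then $\mathbb E|S|+r_2+r_3\lesssim\mathsf H_1(\{2,3\})$. Bound $\mathsf H_1(\{1,2,3\})$ by conditioning on $S$ and using Proposition 1(a) with $s=S$. This gives
$$I_1\lesssim H(X_1[T-S]\mid S)\le\sum_t\mathbb Ev_t.\tag{8}$$
Using $s=5T/3$ instead gives
$$I_1\lesssim \tfrac{5nT}3-\mathbb E|S|-r_2-r_3.$$
Next, counting the digits not included in $r_2$ and $r_3$,
$$I_2\le\mathsf H_2(\{2\})\lesssim H(X_2[T])\lesssim r_2+\sum_t\mathbb E\big(S_t-\tfrac{2T}3\big)^+,$$
$$I_3\lesssim H(X_3[T])\lesssim r_3+\sum_t\mathbb E\min(S_t,T).$$
Add the last three bounds, and use the identity
$$\tfrac{5T}3-s+\big(s-\tfrac{2T}3\big)^++\min(s,T)=\max\big\{\tfrac{5T}3,\ 2T-(T-s)^+\big\}.$$
Since $v_t\le(T-S_t)^+$, we obtain
$$I_1+I_2+I_3\lesssim\sum_t\mathbb E\max\big\{\tfrac{5T}3,\ 2T-v_t\big\}.\tag{9}$$
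The maximum is at most $2T-v_t/3$. With (8), this gives $\frac43d_1+d_2+d_3\le2$, which completes (a).

In case (b) the symbols of $X_1$ are independent, so $\mathsf H_2(\{1\})$ is additive over $t$. Since $\mathsf H_2(\{1,2\})$ is subadditive, $I_2$ is at most the sum of its single-letter versions. Each of these is at most $T+O(1)$.

Moreover, at time $t$ the positive term is at most $4T/3+O(1)$. By Proposition 1(b), for some $S'\in[0:4T/3]$, the subtracted term is, up to $O(L)$, at least
$$\mathbb ES'+H(X_{1t}[\tfrac{4T}3-S']\mid S')\ge H(X_{1t}[\tfrac{4T}3]\mid S')\ge h_t-L.$$
Since $v_t\le h_t$, it follows that
$$I_2\lesssim\sum_t\mathbb E\min\big\{T,\ \tfrac{4T}3-v_t\big\}.\tag{10}$$
For every $v$,
$$v+\max\big\{\tfrac{5T}3,2T-v\big\}+\min\big\{T,\tfrac{4T}3-v\big\}=3T.$$
Adding (8)–(10) therefore gives $2I_1+2I_2+I_3\lesssim3nT$, which completes (b). ∎

**Remark 1.** In the scheme for (a), receiver 1 ignores the second slot. User 1 transmits in that slot only to help receiver 2 decode its interference. This redundancy is of no use to a receiver without the codebook. The next section amplifies the effect.

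## VI. The Largest Possible Loss

### A. A Network with a Large Loss

**Theorem 7.** Divide $K=m^2$ users into $m$ groups of size $m$. Let $\alpha_{kj}=3$ if $k\ne j$ belong to the same group, and $\alpha_{kj}=1$ otherwise. Then
$$d_{\rm sym}\ge\frac1m,\quad d_\Sigma\ge m,\qquad\text{whereas}\qquad d_{\rm sym}^{\rm OR}\le\frac3{m^2},\quad d_\Sigma^{\rm OR}\le3.$$

*Proof of Theorem 7.* The upper bounds follow from Corollary 5.

For the lower bounds, use frames of $m$ slots. Each user in group $i$ sends one Gaussian codeword across all slots, with amplitude $1$ in slot $i$ and amplitude $2^{-T}$ in the other slots. Each receiver jointly decodes the $m$ codewords of its group and treats the other groups as noise. At a receiver in group $i$, the amplitudes have the following orders.

| | Own signal | Each other group member | Noise and other groups |
|---|---|---|---|
| Slot $i$ | $2^T$ | $2^{3T}$ | $1$ |
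| Each other slot | $1$ | $2^{2T}$ | $2^T$ |

The multiple access bound for the receiver's own codeword alone is at least $T-O(1)$ bits per frame. For any subset containing another group member, it is at least $3T+(m-1)T-O(1)$. A subset has at most $m$ members, so every user achieves $T-O(1)$ bits per frame. ∎

### B. A Square Law for All Networks

We now turn an arbitrary code into a scheme for oblivious receivers. The first step distributes the entropy of each codeword over its digits, as in the greedy algorithm for polymatroids [16].

**Proposition 8.** If $R\in\mathcal C$, then there are random bounded profiles $f_1,\dots,f_K$ and random thresholds $s_1,\dots,s_K\ge0$ with the following properties. Put
$$u_k:=\sup f_k,\qquad \Lambda_k(x):=\sum_{j\ne k:\ a_{kj}\le x}f_j(a_{kj}-s_k).$$
Then, for all $k$ and all $x\ge0$,
$$f_k(a_{kk}-s_k)=u_k,\qquad \mathbb Eu_k\ge R_k-O(L),\qquad \mathbb E\Lambda_k(x)\le x.\tag{11}$$

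*Proof of Proposition 8.* Take a sufficiently long code, apply (3) and Proposition 2, and fix $(\Omega,U)$. Let $\sigma_k\in\mathbb Z_+^n$ attain $\Psi_k$.

List the digits $(t,i)$ of $X_j$ with $1\le i\le a_{jj}-\sigma_{jt}$ in lexicographic order. Let $w_{jti}\in[0,1]$ be the entropy of digit $(t,i)$ given the earlier digits in the list. Let $f_{jt}$ be the profile with slope $w_{jti}$ on $(i-1,i)$ for these $i$, and slope zero elsewhere. It reaches its supremum at $a_{jj}-\sigma_{jt}$. By the chain rule,
$$\sum_t\sup f_{jt}=H_j(a_{jj}-\sigma_j)\ge\Phi_j-\Psi_j,\tag{12}$$
where the inequality uses $\sigma_j$ as a candidate in $\Phi_j$.

Since conditioning reduces entropy, the total weight of any set of digits is at most its joint entropy. Hence
$$\sum_tf_{jt}(\ell_t)\le H_j(\ell)\quad\text{for all }\ell\in\mathbb Z^n.\tag{13}$$

Now replace each $\sigma_{kt}$ by $\max(\sigma_{kt},\lfloor x\rfloor)$ in the expression defining $\Psi_k$. This increases $|\sigma_k|$ by at most $nx$. It removes every term with $a_{kj}\le x$, and it increases none of the other entropy terms. Minimality of $\sigma_k$ thus gives
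$$\sum_{j\ne k:\ a_{kj}\le x}H_j(a_{kj}-\sigma_k)\le nx.\tag{14}$$

Finally, draw $(\Omega,U)$ from its law, and draw $t$ independently and uniformly from $[1:n]$. Set $f_j=f_{jt}$ and $s_j=\sigma_{jt}$. Then (11) follows from (12)–(14). ∎

**Theorem 9.** For every $K$ and $\alpha$, every $d\in\mathcal D(\alpha)$ and every $\eta\in[0,1]$,
$$\Big(\big(\eta d_k-\eta^2\max_j\alpha_{kj}\big)^+\Big)_{k\in[1:K]}\in\mathcal D^{\rm OR}(\alpha).$$
In particular, if $\bar\alpha>0$, then
$$d_{\rm sym}^{\rm OR}\ge\frac{d_{\rm sym}^2}{4\bar\alpha}.$$

*Proof of Theorem 9.* Let $R\in\mathcal C$. Fix a realization in Proposition 8, and use the profiles $\eta f$. Put $\Lambda=\Lambda_k(A_k)$ and
$$g(s)=s+\eta\sum_{j\ne k}f_j(a_{kj}-s).$$
Then $\psi_k(\eta f)=\min g\le g(s_k)=s_k+\eta\Lambda$.

For $s\ge0$, let $y=g(s)-\min g\ge0$. We have $s\le g(s)\le s_k+\eta\Lambda+y$. By (11) and the Lipschitz property, $f_k(a_{kk}-s)\ge u_k-\eta\Lambda-y$. As $\eta\le1$,
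$$y+\eta f_k(a_{kk}-s)\ge\eta(u_k-\eta\Lambda).$$
The minimum of the left side over $s$ is $\rho_k(\eta f)$. Taking expectations gives
$$\mathbb E\rho_k(\eta f)\ge\eta R_k-\eta^2A_k-O(L).$$
The vector $\mathbb E\rho(\eta f)$ lies in $\mathcal P(a)$. Dividing by $T$ and applying Theorem 3 proves the first claim. For the second, take $\eta=d_{\rm sym}/(2\bar\alpha)$. ∎

**Remark 2.** The networks of Theorem 7 satisfy
$$\tfrac1{12}d_{\rm sym}^2\le d_{\rm sym}^{\rm OR}\le3d_{\rm sym}^2,$$
and both gDoF tend to zero as $m$ grows. The exponent 2 in Theorem 9 therefore cannot be lowered.

### C. The Sum-gDoF

The bound in Theorem 9 weakens when some cross links are very strong. For the sum-gDoF this dependence can be removed.

**Theorem 10.** For the channel (1) with $K$ users,
$$\frac{\lfloor\sqrt K\rfloor}3\le\sup_\alpha\frac{d_\Sigma}{d_\Sigma^{\rm OR}}\le128\sqrt K,$$
where the supremum is over all non-negative exponent matrices with a nonzero diagonal entry.

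*Proof of Theorem 10.* For the lower bound, use Theorem 7 with $m=\lfloor\sqrt K\rfloor$, and give exponent zero to all links of the remaining users. The upper bound is proved in Appendix B. ∎

## VII. Conclusion

Under fast fading known only to the receivers, the two main messages of [1] generalize differently. Mixed inputs remain gDoF optimal for any number of users when all receivers are oblivious. The absence of a gDoF loss extends to networks with one interferer per receiver, but fails already with three users and one missing codebook. In the worst case, codebook knowledge is worth a factor of order $\sqrt K$ in sum-gDoF.

Our outer bounds rely on the fading, and make no claim about constant gains known exactly to the transmitters. It remains open whether the gap in Theorem 3 can be made constant, and what the best constant in Theorem 10 is.

## Appendix A: Proof of Proposition 1

*Part (a).* Let $U=(X_j[a_{kj}-s])_{j\in J}$. Given $U$, each $2^{a_{kj}}X_{jt}$ lies in a known interval of length at most $2^{s_t}$. Subtract the contribution of the left endpoints from $V_t+Z_{kt}$. The remainder has second moment at most $1+K^2B4^{s_t}$. The Gaussian maximum entropy bound gives $\mathsf H_k(J|U)\le|s|+O(n)$, and (5) completes the proof.

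*Parts (b) and (c).* Let $\hat V=\lfloor V\rfloor$. Since $|\hat V_t-\lfloor V_t+Z_{kt}\rfloor|\le|Z_{kt}|+1$, we have $H(\hat V|V+Z_k)=O(n)$. Therefore
$$H(\hat V|G)\le\mathsf H_k(J)+O(n).\tag{15}$$
Let $X'$ be an independent copy of $X=(X_j)_{j\in J}$, and compute $\hat V'$ from $X'$ with the same $G$. By Jensen's inequality,
$$H(\hat V|G)=-\mathbb E\log\mathbb P(\hat V'=\hat V\mid X,G)\ge-\mathbb E\log\mathbb P(\hat V'=\hat V\mid X).\tag{16}$$

For $s\in[0:A_k]^n$, define
$$p_{j,s}(x_j)=\mathbb P\big(X_j'[a_{kj}-s]=x_j[a_{kj}-s]\big),\qquad p_s(x)=\prod_{j\in J}p_{j,s}(x_j).$$
By independence, $p_s(x)$ is the probability of the quantization cell containing $x$. Let $\tilde p_s(x)$ be the probability that every entry of $X_j'[a_{kj}-s]-x_j[a_{kj}-s]$ lies in $\{-1,0,1\}$, for all $j\in J$. Each cell has at most $3^{nK}$ such neighbors, itself included. Hence
$$\mathbb E\big[\tilde p_s(X)/p_s(X)\big]\le3^{nK}.\tag{17}$$

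Fix $x$ and $x'$. Let $s_t$ be the least non-negative integer such that $2^{a_{kj}}|x_{jt}-x_{jt}'|\le2^{s_t}$ for all $j\in J$. Then $s_t\le A_k$, and $x'$ belongs to the event defining $\tilde p_s(x)$.

If $s_t\ge1$, some gain $G_{kjt}$ has a coefficient of magnitude greater than $2^{s_t-1}$ in $V_t-V_t'$. This link has $a_{kj}\ge1$, so its gain has density at most $B$. Given the other gains, the event $\hat V_t=\hat V_t'$ confines this gain to an interval of length at most $4\cdot2^{-s_t}$. The event thus has probability at most $4B2^{-s_t}$, and this bound is trivial when $s_t=0$. By independence of the gains over time,
$$\mathbb P(\hat V'=\hat V\mid X=x)\le(4B)^n\sum_s2^{-|s|}\tilde p_s(x)\le(4B)^n2^{-m(x)}\sum_s\frac{\tilde p_s(x)}{p_s(x)},$$
where
$$m(x):=\min_{s\in[0:A_k]^n}\Big\{|s|-\sum_{j\in J}\log p_{j,s}(x_j)\Big\}.$$
Insert this bound in (16), and use Jensen's inequality with (17). We obtain
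$$H(\hat V|G)\ge\mathbb Em(X)-n\log\big(4B\,3^K(A_k+1)\big).$$
By (15), $\mathbb Em(X)\lesssim\mathsf H_k(J)$.

For (c), $-\log p_{j,s}(X_j)$ equals $H(X_j[a_{kj}-s])$ almost surely, and the claim follows.

For (b), let $S$ be the lexicographically first minimizer in $m(X)$. Given $U=u$, the vector $S$ has a fixed value $s$, and $p_{j,s}$ defines a probability mass function on the values of $X_j[a_{kj}-s]$. Non-negativity of relative entropy gives
$$\mathbb E[-\log p_{j,s}(X_j)\mid U=u]\ge H(X_j[a_{kj}-s]\mid U=u).$$
Averaging over $u$ proves (b). ∎

## Appendix B: Upper Bound in Theorem 10

Let $R\in\mathcal C$ and apply Proposition 8. Put
$$N=\sum_ku_k,\qquad\mu=\mathbb EN,\qquad M=\max_{r\in\mathcal P(a)}\sum_kr_k.$$
We have $\sum_kR_k\le\mu+O(L)$. By Theorem 3, it suffices to prove that $\mu\le128\sqrt K\,M$.

This claim, and the first and third properties in (11), are invariant under a common rescaling of exponents, thresholds and profiles. We may thus assume that $\max_ka_{kk}=1$. Then $u_k\le1$, and every $f_j$ is constant on $[1,\infty)$. Letting the strongest user transmit alone shows that $M\ge1$.

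Put $y=\mu/\sqrt K$. If $y\le128$ we are done. Assume $y>128$, which implies $\sqrt K>128$ because $\mu\le K$. We use the profiles $\theta f$, with the random factor
$$\theta:=\frac{y}{\max(N,\mu)}\le\frac1{\sqrt K}\le\frac12.$$

*Step 1: the rate of one user.* Fix a realization and a user $k$ with $u_k>0$, so that $s_k<1$. Put
$$e(s)=\theta\sum_{j\ne k}f_j(a_{kj}-s),\qquad g(s)=s+e(s).$$
Let $s^*$ minimize $s/2+e(s)$ over $s\ge s_k$, and let $z=s^*-s_k$. For $s\ge s^*$ we have $g(s)-g(s^*)\ge(s-s^*)/2$. Consequently, for all $s\ge0$,
$$g(s)-\min g\ge\tfrac12(s-s^*)^+.$$
By the Lipschitz property,
$$f_k(a_{kk}-s)\ge u_k-z-(s-s^*)^+.$$
Since $\theta\le1/2$, these two bounds give $\rho_k(\theta f)\ge\theta(u_k-z)$. Because $\rho_k\ge0$ and $u_k\le1$, we conclude that
$$\rho_k(\theta f)\ge\theta\big(u_k-\min(z,1)\big).\tag{18}$$

*Step 2: a bound on $z$.* The choice of $s^*$ gives $z/2\le e(s_k)-e(s^*)$. An interferer with $a_{kj}>z+2$ has $a_{kj}-s^*>1$, so it contributes nothing to this difference. Therefore
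$$z\le2\theta\Lambda_k(z+2)\le2\theta N\le2y.$$
Let $i_0=\lceil\log(2y)\rceil\le\log y+2$. If $z\le1$, then $z\le2\theta\Lambda_k(3)$. Otherwise $2^{i-1}<z\le2^i$ for some $i\in[1:i_0]$, and then $1\le2^{2-i}\theta\Lambda_k(2^i+2)$. In both cases,
$$\min(z,1)\le b_k:=\frac1{\sqrt K}\sum_{i=0}^{i_0}2^{2-i}\Lambda_k(2^i+2).$$
By (18), $\rho_k(\theta f)\ge\theta(u_k-b_k)$. This also holds trivially when $u_k=0$.

*Step 3: averaging.* Let $b=\sum_kb_k$. By (11),
$$\mathbb Eb\le\sqrt K\sum_{i=0}^{i_0}\big(4+2^{3-i}\big)\le\sqrt K\,(4\log y+28)\le\frac{\sqrt K\,y}2=\frac\mu2,$$
where the last inequality holds for $y\ge128$. Hence $\mathbb E[N-b-(N+\mu)/4]\ge0$. Some realization therefore has $N-b\ge(N+\mu)/4\ge\max(N,\mu)/4$. For that realization,
$$M\ge\sum_k\rho_k(\theta f)\ge\theta(N-b)\ge\frac y4.$$
Thus $\mu\le4\sqrt K\,M$ in this case, which completes the proof. ∎
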